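\documentclass[10pt,reqno]{amsart}
\usepackage[left=2.5cm,right=2.5cm,top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\U}{\mathrm U}
\newcommand{\Herm}{\mathrm{Herm}}
\newcommand{\dv}{\mathrm d}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
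\newcommand{\la}{\left\langle}
\newcommand{\ra}{\right\rangle}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title[Sums of randomly rotated matrices and the GUE]{The total variation distance between sums of small randomly rotated matrices and the GUE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kieburg and Zhang generate stable invariant ensembles by adding independent matrices with Haar distributed eigenvectors, and they bound the error at a fixed matrix dimension. For the Gaussian limit we determine the error in total variation up to absolute constants, simultaneously in the dimension $N$, the number $m$ of summands and their spectra. Let $Y=\sum_jU_jA_jU_j^\dagger$ with independent Haar unitaries $U_j$ and deterministic traceless Hermitian matrices $A_j$. Assume that $Y$ has the covariance of the traceless GUE with limiting spectrum $[-2,2]$, and that all $\|A_j\|$ lie below a small absolute constant. Then the distance from $Y$ to this GUE is of the order $\min(1,K+V)$. Here $K^2=N^2\sum_{d\ge3}\kappa_d^2/d$ is built from the free cumulants of the free convolution of the spectra, and $V=\sum_j(N^{-1}\Tr A_j^2)^2$. When $N\to\infty$ and $V\to0$, the distance equals $\erf(K/\sqrt8)+o(1)$. The threshold $m\asymp N^3$ known from Wishart matrices is thus one end of a hierarchy of thresholds. At the other end, a semicircular spectrum gives the rate $1/m$ with constants that do not depend on the dimension.
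\end{abstract}

\maketitle

\section{Introduction}

Sums of independent matrices with Haar distributed eigenvectors are the basic model for the addition of unitarily invariant ensembles. They underlie free probability~\cite{Voi}, the randomised Horn problem~\cite{Zuber} and the central limit theory of invariant random matrices~\cite{KZ21}. In large dimension much is known about particular observables of such sums, for example the level density~\cite{Voi}, the fluctuations of traces~\cite{CMSS} and the local statistics in the bulk~\cite{CL}. The present work concerns the entire distribution. We ask when such a sum cannot be told apart from the Gaussian unitary ensemble (GUE) by any test at all.

\subsection{Motivation}

Kieburg and Zhang~\cite{KZ23} sample an invariant $\alpha$-stable ensemble by adding $m$ randomly rotated diagonal matrices. They obtain the rate $1/m$ in the supremum norm and the rate $m^{-\alpha/(N^2+\alpha)}$ in total variation, and they conjecture that the latter can be improved to $1/m$. The dimension $N$ is fixed in these statements. The spectral questions behind their work concern large $N$, though. One would therefore like to know how $m$ has to grow with $N$, and how this depends on the diagonal matrices. Classical Edgeworth expansions do not answer this even for $\alpha=2$, since their constants depend on the dimension.

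Sharp answers are known for Wishart matrices, whose summands have rank one. Bubeck, Ding, Eldan and R\'acz~\cite{BDER} showed that these become Gaussian in total variation precisely when $m\gg N^3$; the sufficiency was found independently by Jiang and Li~\cite{JL}. R\'acz and Richey~\cite{RR} computed an error function profile in the critical window. There are extensions to log-concave entries~\cite{BG} and to unequal weights~\cite{EM,BBH}. These proofs use either an explicit density or the independence of the entries of the underlying vectors. Neither is available for a general spectrum. For the level density alone, rates are provided by the free Berry--Esseen theorem~\cite{CG,MS}. The level density is, however, only one observable of an $(N^2-1)$-dimensional distribution.

We treat arbitrary deterministic spectra, of any rank and not necessarily equal, provided that no summand is large in operator norm. The results are stated in Sec.~\ref{s.results} and the notations are fixed in Sec.~\ref{s.notations}. Sec.~\ref{s.reg} provides an expansion of the Harish-Chandra--Itzykson--Zuber (HCIZ) integral that is uniform in $N$. The upper bound is proven in Sec.~\ref{s.upper}, and the lower bound and the profile in Sec.~\ref{s.lower}. In Sec.~\ref{s.concl} we derive the thresholds and return to the construction of~\cite{KZ23}.

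\subsection{Preliminaries and results}\label{s.results}

We write $\Herm_0(N)$ for the traceless Hermitian $N\times N$ matrices, $\tr=N^{-1}\Tr$ for the normalised trace, $\|\cdot\|$ for the operator norm and $\TV(X,X')=\sup_E|\Prob(X\in E)-\Prob(X'\in E)|$ for the total variation distance. By $\kappa_d(A)$ we mean the $d$-th free cumulant~\cite{NS} of the empirical eigenvalue distribution of $A$.

\begin{remark}[Notations and Assumptions]\label{r.ass}\
\begin{enumerate}
\item We take $N\ge2$. The traceless GUE matrix $G$ has the law $\gamma$ on $\Herm_0(N)$ with density proportional to $\exp(-N\Tr X^2/2)$. We put $T:=\E\Tr G^2=(N^2-1)/N$.
\item The matrices $A_1,\ldots,A_m\in\Herm_0(N)$ are deterministic with $\sum_j\Tr A_j^2=T$, and $U_1,\ldots,U_m\in\U(N)$ are independent and Haar distributed. Then
\begin{equation}
Y:=\sum_{j=1}^mU_jA_jU_j^\dagger
\end{equation}
has the same mean and covariance as $G$.
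\item The numbers $\kappa_d:=\sum_j\kappa_d(A_j)$ are the free cumulants of the free convolution of the $m$ spectra. We define
\begin{equation}
K:=N\Big(\sum_{d\ge3}\frac{\kappa_d^2}{d}\Big)^{1/2},\qquad V:=\sum_{j=1}^m(\tr A_j^2)^2,\qquad \varepsilon:=\max_j\|A_j\|.
\end{equation}
\end{enumerate}
\end{remark}

\begin{theorem}[Distance to the GUE]\label{t.main}
There are absolute constants $\varepsilon_0,c,C>0$ such that the following holds in the setting of Remark~\ref{r.ass} whenever $\varepsilon\le\varepsilon_0$.
\begin{enumerate}
\item $\TV(Y,G)\le C(K+V)$.
\item $\TV(Y,G)\ge c\min(1,K+V)$.
\item Along every sequence of such sums with $N\to\infty$ and $V\to0$,
\begin{equation}
\TV(Y,G)-\erf\big(K/\sqrt8\big)\longrightarrow0.
\end{equation}
\end{enumerate}
\end{theorem}

For identical summands one can read off how many of them are needed. We write $\asymp$ for two-sided bounds with absolute constants.

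\begin{corollary}[Thresholds]\label{c.thr}
Let $A_j=A/\sqrt m$, where $A$ is obtained from one of the following matrices by subtracting its normalised trace and rescaling to $\Tr A^2=T$.
\begin{enumerate}
\item Take a projection of rank $1\le r<N$, and put $s=|N-2r|/\sqrt{r(N-r)}$. For $m\ge C(1+s^2)$,
\begin{equation}
\TV(Y,G)\asymp\min\Big(1,\frac{Ns}{\sqrt m}+\frac Nm\Big).
\end{equation}
So the threshold for $m$ is $N^3$ at rank one, $N^2$ at rank $N/3$, and $N$ at rank $N/2$.
\item Take the diagonal matrix of the quantiles, at the levels $(i-\frac12)/N$, of a fixed compactly supported law $\mu$ with mean zero and variance one. Suppose that $\mu$ is not the semicircle law, and let $k\ge3$ be the first index with $\kappa_k(\mu)\ne0$. If $N,m\to\infty$ and $Nm^{1-k/2}\to x\in[0,\infty]$, then
\begin{equation}
\TV(Y,G)\longrightarrow\erf\big(|\kappa_k(\mu)|\,x/\sqrt{8k}\big).
\end{equation}
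So the threshold is $N^{2/(k-2)}$.
\item Take these quantiles of the semicircle law. Then $\TV(Y,G)\asymp1/m$ for all $N\ge2$ and all $m\ge C$.
\end{enumerate}
\end{corollary}

\begin{remark}\
\begin{enumerate}
\item The two quantities in Theorem~\ref{t.main} describe two obstructions. The number $K$ measures the displacement of the level density in units of the GUE fluctuations. The number $V$ measures a deficit in the variance of $\Tr Y^2$. The theorem says that no test detects more than these two, up to a constant factor.
\item The parameter $\varepsilon$ need not tend to zero, so $m$ may stay bounded while $N$ grows. We make no attempt to optimise $\varepsilon_0$, and sums of only a few matrices are not covered. Our proofs are restricted to the unitary group and to the Gaussian limit.
\item The main new estimate is Proposition~\ref{p.decay}. It bounds the HCIZ integral with $k$ large oscillatory arguments \emph{relative} to the integral in which these arguments are set to zero. Its error is proportional to $k$ rather than to $N$, and this keeps the constants independent of the dimension.
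\end{enumerate}
\end{remark}

\subsection{Some notations}\label{s.notations}

The letters $C,c$ denote positive absolute constants which may change from line to line, and the constants in $O(\cdot)$ are absolute. Any other dependence is indicated. We write $\|\cdot\|_\HS$ and $\|\cdot\|_{\rm tr}$ for the Hilbert--Schmidt and the trace norm, $\|\cdot\|_p$ for the $L^p$-norm of a random variable, and $\la\cdot\ra$ for the Haar average over $U$. Vectors are identified with diagonal matrices, and $\Delta$ is the Vandermonde determinant. Standard facts on Gaussian matrices (concentration, norm bounds, the genus expansion) can be found in~\cite{AGZ,NS}.

For a complex matrix $a$ and a partition $\lambda\vdash d$ we put $\beta_k(a)=\tr a^k$ and $\beta_\lambda=\prod_i\beta_{\lambda_i}$. The free cumulants are polynomials
\begin{equation}\label{e.free}
\kappa_d(a)=\sum_{\lambda\vdash d}c^\infty_\lambda\beta_\lambda(a),\qquad c^\infty_{(d)}=1,\quad|c^\infty_\lambda|\le C^d.
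\end{equation}
They are determined by the condition that $s_0(x)=1+\sum_{d\ge1}\kappa_d(a)x^d$ solves $\tr(s_0-xa)^{-1}=1$. From $\beta_1(A_j)=0$ and $|\beta_k(A_j)|\le\varepsilon^{k-2}\tr A_j^2$ we get
\begin{equation}\label{e.basic}
\Big|\sum_j\beta_\lambda(A_j)\Big|\le\varepsilon^{d-2},\qquad|\kappa_d|\le C^d\varepsilon^{d-2},\qquad\varepsilon^4/N^2\le V\le\varepsilon^2.
\end{equation}
If $\lambda$ has at least two parts, the first sum vanishes for $d<4$ and is at most $V\varepsilon^{d-4}$ in modulus otherwise.

The HCIZ integral $I_N(a,z):=\la\exp(N\Tr zUaU^\dagger)\ra$ is entire in the complex matrices $a,z$ and depends only on their eigenvalues. We put
\begin{equation}
M(z):=\E e^{N\Tr Yz}=\prod_{j=1}^mI_N(A_j,z),\qquad\Phi(z):=M(z)e^{-N\Tr z^2/2}.
\end{equation}
Let $Z$ be a traceless Ginibre matrix, with density proportional to $\exp(-N\Tr ZZ^\dagger)$, and let $\re Z=(Z+Z^\dagger)/2$. For a signed measure $\nu$ on $\Herm_0(N)$ with all exponential moments, the Segal--Bargmann transform~\cite{Bar} is
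\[
\cB\nu(Z)=\int\exp(N\Tr XZ-N\Tr Z^2/2)\,\nu(\dv X).
\]
It sends the law of $Y$ to $\Phi$. For a polynomial $\psi$, the Wick polynomial $\wick\psi(X):=\E\psi(X+iG)$ satisfies $\cB(\wick\psi\,\gamma)=\psi$ and $\|\wick\psi(G)\|_2=\|\psi(Z)\|_2$. We need a truncated form of this isometry.

\begin{lemma}\label{l.barg}
Let $\Omega\subset\Herm_0(N)$ be closed and convex with $\gamma(\Omega)\ge1/2$. If the right hand side below is finite, then $\nu$ has a density, and
\begin{equation}
\int_\Omega\Big|\frac{\dv\nu}{\dv\gamma}\Big|^2\dv\gamma\le2\,\E\big[|\cB\nu(Z)|^2;\re Z\in\Omega\big].
\end{equation}
\end{lemma}

\begin{proof}
Identify $\Herm_0(N)$ with $\R^D$, $D=N^2-1$, through the scalar product $N\Tr XX'$, and write $Z=Z_1+iZ_2$. The expectation equals
\[
\pi^{-D}\int_\Omega\dv Z_1\,e^{-2|Z_1|^2}\int\dv Z_2\,\Big|\int e^{X\cdot Z_1+iX\cdot Z_2}\nu(\dv X)\Big|^2.
\]
If it is finite, then $\nu$ has a Lebesgue density $p$ by Plancherel's theorem, and the expression becomes
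\[
2^D\int\dv X\,p(X)^2e^{|X|^2/2}\int_\Omega e^{-2|Z_1-X/2|^2}\dv Z_1=\int\Big|\frac{\dv\nu}{\dv\gamma}(X)\Big|^2\,\Prob\Big(\frac{X+G}2\in\Omega\Big)\gamma(\dv X).
\]
For $X\in\Omega$ the probability is at least $\gamma(\Omega)$.
\end{proof}

The full Ginibre matrix is $\tilde Z=Z+\xi1$, where $\xi$ is an independent complex Gaussian with $\E|\xi|^2=N^{-2}$. Its eigenvalues have a density proportional to $|\Delta(z)|^2e^{-N\sum|z_i|^2}$, and they are independent of the strictly triangular part of its Schur decomposition, which has independent Gaussian entries~\cite{For}. The Schur polynomials are therefore orthogonal, with $\E|s_\lambda(\tilde Z)|^2=\prod_{(i,j)\in\lambda}(1+(j-i)/N)\le e^{|\lambda|^2/2N}$. They are orthonormal for the Hall scalar product~\cite{Mac}, for which the power sums behave like independent complex Gaussians with variances $1,2,\ldots$. Together with subharmonicity in $\xi$, this gives for $\psi(Z)=\sum_{d=1}^kb_d\Tr Z^d$ and all $n$
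\begin{equation}\label{e.mom}
\E|\psi(Z)|^{2n}\le\E|\psi(\tilde Z)|^{2n}\le n!\Big(\sum_dd|b_d|^2\Big)^n\exp\Big(\frac{n^2k^2}{2N}\Big).
\end{equation}

\section{Regularity of the HCIZ integral}\label{s.reg}

Goulden, Guay-Paquet and Novak~\cite{GGN} reduced the complex asymptotics of $I_N$ to the existence of a zero-free neighbourhood of the origin that does not shrink with $N$. Such a neighbourhood is part of the main theorem of Novak's preprint~\cite{Nov}, so we do not claim it as new. We give a short independent proof, because we need uniform bounds on the coefficients.

\begin{lemma}\label{l.zero}
There is an absolute $\delta>0$ such that $J(b,z):=\la\exp\Tr(zUbU^\dagger)\ra\ne0$ whenever $b,z\in\C^N$ satisfy $|b_n|\le\delta(n-1)$ and $|z_n|\le\delta$ for all $n$.
\end{lemma}

\begin{proof}
For $\theta\in[0,1]$ and $|z_1|,\ldots,|z_{N-1}|\le\delta$ define the entire functions
\[
f_N(x)=J\big(\theta b,(z_1,\ldots,z_{N-1},x)\big)\prod_{i<N}(x-z_i),\qquad f_{n-1}=f_n'-\theta b_nf_n.
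\]
By the formula $J(b,z)\propto\det[e^{b_iz_j}]/(\Delta(b)\Delta(z))$ and continuity, $\prod_n(\partial_x-\theta b_n)$ annihilates $f_N$. As $b_1=0$, the function $f_1$ is constant.

Call $\theta$ \emph{good} if the following holds for all $z_1,\ldots,z_{N-1}$ and all $n$: we have $f_n=P_ng_n$, where $P_n$ is monic of degree $n-1$ with all zeros in $|x|\le\delta$, and on the closed unit disc $g_n$ has no zeros and $u_n:=g_n'/g_n$ satisfies $|u_n|\le(n-1)/20$. The value $\theta=0$ is good by the Gauss--Lucas theorem. We have to show that $\theta=1$ is good.

Suppose that for some $n\ge2$ the zeros $\zeta_i$ of $P_n$ lie in $|x|\le\delta$, and that the weaker bound $|u_n|\le(n-1)/10$ holds. Put
\begin{equation}\label{e.chi}
\chi(x):=\frac{xf_{n-1}(x)}{(n-1)f_n(x)}=\frac1{n-1}\sum_i\frac x{x-\zeta_i}+\frac{x(u_n(x)-\theta b_n)}{n-1}.
\end{equation}
The last term is at most $1/8$ in modulus. Hence $\re\chi\ge3/8$ for $\delta<|x|\le1$, and $|\chi-1|\le1/2$ for $4\delta\le|x|\le1$.

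\emph{The good values form a closed set.} For good $\theta$, all logarithmic derivatives of the symmetric function $J(\theta b,\cdot)$ are bounded by $N/20$ on the polydisc of radius $\delta$, so $|J|\ge e^{-N^2}$ there. Thus $f_N\not\equiv0$ at a limit of good values. The same follows for every $f_n$, because $|\chi|\ge3/8$ on the unit circle. Since $e^{-N}\le|g_n(x)/g_n(0)|\le e^N$ on the disc, the limits of the $g_n$ have no zeros there. The other conditions pass to the limit.

\emph{The good values form an open set.} Near a good value, compactness shows that each $f_n$ has exactly $n-1$ zeros in the closed unit disc and that $|u_n|\le(n-1)/10$. Descending from $n=N$, the bound $\re\chi\ge3/8$ shows that these zeros lie in $|x|\le\delta$. It remains to improve the bound on $u_n$. In the factorisation
\[
\chi=\frac{xP_{n-1}}{P_n}\cdot\frac{g_{n-1}}{(n-1)g_n}
\]
the logarithm of the first factor is the principal part of the Laurent series of $\log\chi$. By Cauchy's formula on $|x|=4\delta$, its derivative is $O(\delta)$ on the unit circle. There we obtain from~\eqref{e.chi}
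\[
u_{n-1}=u_n+\frac{\chi'}\chi+O(\delta)=u_n+\frac{u_n+xu_n'}{(n-1)\chi}+O(\delta).
\]
At a point of the circle where $|u_n|$ is maximal and non-zero, $xu_n'/u_n$ is real and non-negative, as in Jack's lemma~\cite{Jack}. Since $\re(1/\chi)>0$, we get $\max|u_n|\le\max|u_{n-1}|+C\delta$. With $u_1=0$ this yields $|u_n|\le C\delta(n-1)\le(n-1)/20$ for small $\delta$.
\end{proof}

\begin{proposition}\label{p.exp}
There are an absolute $\delta_0>0$ and, for every $N\ge1$, coefficients $c_{\lambda\mu}$ such that
\begin{equation}\label{e.exp}
I_N(a,z)=e^{F_N(a,z)},\qquad F_N(a,z)=N^2\sum_{d\ge1}\sum_{\lambda,\mu\vdash d}c_{\lambda\mu}\beta_\lambda(a)\beta_\mu(z),
\end{equation}
for all complex matrices with $\|a\|\|z\|\le\delta_0$. They satisfy
\begin{equation}\label{e.coef}
|c_{\lambda\mu}|\le C^d,\qquad|c_{\lambda,(d)}-c_\lambda^\infty/d|\le C^d/N.
\end{equation}
\end{proposition}

\begin{proof}
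The case $N=1$ is trivial. Let first $a\in[-1,1]^N$. Repeated halving gives nested sets of $\lceil N/2^j\rceil$ entries that lie in intervals of length $2^{1-j}$. Numbering the entries from the innermost set outwards, we have $|a_n-a_1|\le4(n-1)/N$. Lemma~\ref{l.zero} with $b_n=\delta N(a_n-a_1)/4$ shows that $I_N(a,z)\ne0$ for $\|z\|\le\delta^2/4$.

Let $F^{(d)}$ be the part of the Taylor series of $\log I_N$ of degree $d$ in $z$, and hence in $a$. As $\log|I_N|\le N^2\|a\|\|z\|$, the Borel--Carath\'eodory inequality gives $|F^{(d)}(a,z)|\le C^dN^2$ for $\|z\|\le1$. This bound extends to complex $a$ in the unit polydisc. Indeed, the polynomial $s\mapsto F^{(d)}(\re a+s\im a,z)$ is bounded by $(2C)^dN^2$ on $[-1,1]$, and Bernstein's growth lemma bounds it at $s=i$.

We expand $F^{(d)}$ in the algebraically independent $\beta_1,\ldots,\beta_N$, and set $c_{\lambda\mu}=0$ if a part exceeds $N$. To apply Cauchy's estimates in these variables we use the following observation:
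\begin{equation}\label{e.attain}
\text{any numbers }|b_k|\le100^{-k},\ k\le N,\text{ are the moments }\beta_k\text{ of a point of the unit polydisc.}
\end{equation}
To see this, put $h(x)=\sum_{k\le N}b_kx^{-k}/k$ and let $P$ be the polynomial part of $x^Ne^{-Nh(x)}$. The zeros of $P$ have the required moments. Since $|h|\le1/20$ for $|x|\ge1/4$, the discarded part is at most $4^{-N}e^{N/20}<e^{-N/20}$ on the unit circle. Hence $P$ has winding number $N$ there, which proves~\eqref{e.attain}. The first bound in~\eqref{e.coef} follows, and with it the convergence of~\eqref{e.exp}.

The second bound is trivial for $d>N$. For $d\le N$ we use a quantitative form of the rank-one asymptotics of Guionnet and Ma\"ida~\cite{GM}. Let $a$ be in the unit polydisc and $z=(x,0,\ldots,0)$ with $|x|\le c$. Then
\[
I_N(a,z)=\frac{(N-1)!}{N^{N-1}}\int_{s_0+i\R}\frac{e^{Ns}}{\det(s-xa)}\frac{\dv s}{2\pi i}=\frac{(N-1)!\,e^N}{N^{N-1}}\,e^{Nf(x)}\int_\R\prod_{j=1}^N\frac1{1+iyw_j}\,\frac{\dv y}{2\pi},
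\]
where $w_j=(s_0(x)-xa_j)^{-1}$ and $f(x)=s_0-1-\tr\log(s_0-xa)=\sum_d\kappa_d(a)x^d/d$. The $w_j$ have mean one and $|w_j-1|\le1/4$. Thus $1+iyw_j=(1+iy)(1+\zeta_j)$ with $\sum_j\zeta_j=0$ and $|\zeta_j|^2\le\frac1{16}\min(1,\log(1+y^2))$. The integrand is therefore at most $(1+y^2)^{-7N/16}$ in modulus, and Stirling's formula gives $\re(F_N(a,z)-Nf(x))\le C$.

By Borel--Carath\'eodory, the coefficient of $x^d$ in $F_N(a,z)$ is $N\kappa_d(a)/d+O(C^d)$. By~\eqref{e.exp} it is also $N\sum_\lambda c_{\lambda,(d)}\beta_\lambda(a)+O(C^d)$. We compare the two with the help of~\eqref{e.attain} and Cauchy's estimates.
\end{proof}

For Hermitian $a$ and $d\ge2$ one has $|\beta_\lambda(a)|\le\|a\|^{d-2}\tr a^2$. After decreasing $\delta_0$, we obtain for Hermitian $a,b$ with $\|a\|\|b\|\le\delta_0$
\begin{equation}\label{e.subg}
\log I_N(a,b)\le\Tr a\Tr b+C\Tr a^2\Tr b^2.
\end{equation}

\section{Upper bound of the rate of convergence}\label{s.upper}

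By Lemma~\ref{l.barg} we have to estimate $\Phi(Z)$ in $L^2$. For small absolute constants $t$ and $\eta$, to be fixed below, we put
\begin{equation}
\cA=\{\text{all eigenvalues of $Z$ have modulus at most }t/\varepsilon\},\qquad\Omega=\{X\in\Herm_0(N):\|X\|\le\eta/\varepsilon\}.
\end{equation}
On the bulk $\cA$ we can use Proposition~\ref{p.exp}. The tail $\cA^c$ is the harder part. Its probability is small, but the Gaussian factor in $\Phi$ cancels the Ginibre weight in the imaginary directions, so all decay has to come from $M$. A single large eigenvalue gains a factor that is only exponential in $N$, whereas the other eigenvalues contribute factors that are exponential in $N^2$. We must therefore remove the large eigenvalues without disturbing the others.

\subsection{Decay of the HCIZ integral}

In this subsection $a\in\Herm_0(N)$, $\|a\|\le1$, $\rho=\Tr a^2$ and $B=UaU^\dagger$. A median of $y\in\R^N$ is a number $y_*$ such that at least half of the entries are $\ge y_*$ and at least half are $\le y_*$.

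\begin{lemma}\label{l.cut}
Let $y\in\R^N$ have a median $y_*$, and put $Q_y=\sum_{i,j}|y_i-y_j||B_{ij}|^2$. For all $s\ge0$,
\begin{equation}
\la e^{-sNQ_y}\ra\le\prod_{j=1}^N(1+s|y_j-y_*|)^{-\rho/63}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\theta_{ij}=1-e^{-s|y_i-y_j|}$ and $X_{ij}=\theta_{ij}B_{ij}$. The matrix $(1-\theta_{ij})$ is positive semi-definite with unit diagonal. Hence $\|X\|\le2$, and $\sum_{i,j}\theta_{ij}B_{ii}B_{jj}\le(\Tr B)^2=0$.

Let $H$ run through an orthonormal basis of the Hermitian matrices, and let $\partial_H$ be the invariant vector field with $\partial_HB=i[H,B]$. Then $\sum_H\partial_H^2B=-2NB$. The Haar average of $\sum_H\partial_H\big(e^{-sNQ_y}\Tr X\partial_HB\big)$ vanishes. Denoting by $\la\cdot\ra_s$ the normalised average with weight $e^{-sNQ_y}$, this reads
\begin{equation}\label{e.ibp}
\Big\langle\sum_{i,j}\theta_{ij}\big((B^2)_{ii}+(B^2)_{jj}-2B_{ii}B_{jj}\big)\Big\rangle_s=2N\la\Tr XB\ra_s+sN\langle\dot Q_y\rangle_s,
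\end{equation}
where $\dot Q_y$ is the derivative of $Q_y$ in the direction $\dot B=[B,[B,X]]$.

The left hand side is at least $2\rho\min_i\sum_j\theta_{ij}$, and $\Tr XB\le sQ_y$. If $P_h$ is the projection on the coordinates with $y_i>h$, then $Q_y=\int\|[P_h,B]\|_\HS^2\,\dv h$. We have $\|[P_h,X]\|_\HS\le\|[P_h,B]\|_\HS$, so the Leibniz rule gives $\|[P_h,\dot B]\|_\HS\le20\|[P_h,B]\|_\HS$. Thus $\dot Q_y\le40Q_y$, and the right hand side of~\eqref{e.ibp} is at most $42sN\la Q_y\ra_s$.

The function $1-e^{-s|\cdot-\cdot|}$ is a metric on $\R$. Write $\theta_{i*}$ for the distance between $y_i$ and $y_*$. At least half of the $y_j$ lie on the side of $y_*$ opposite to $y_i$, so $\sum_j\theta_{ij}\ge N\theta_{i*}/2$. The triangle inequality then gives $\sum_j\theta_{j*}\le3\sum_j\theta_{ij}$. Altogether,
\[
-\frac{\dv}{\dv s}\log\la e^{-sNQ_y}\ra=N\la Q_y\ra_s\ge\frac{\rho}{63s}\sum_j\theta_{j*}\ge\frac\rho{63}\sum_j\frac{|y_j-y_*|}{1+s|y_j-y_*|}.
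\]
Integration in $s$ finishes the proof.
\end{proof}

The next lemma will turn oscillation into the damping factor just estimated. It moves the contour $\U(N)$ into $\mathrm{GL}_N(\C)$ by one step of Rutishauser's LR algorithm~\cite{Rut}. Split $\{1,\ldots,N\}$ into consecutive blocks, and let $n_{<r}$ and $n_{>r}$ be the numbers of indices before and after the block $r$. For $\tau\ge0$ no principal minor of $g=1+i\tau B$ vanishes. So there is a unique factorisation $g=LR$, where $L$ is block lower triangular with identity blocks on the diagonal and $R$ is block upper triangular.

\begin{lemma}\label{l.LR}
For every entire function $f$ on the complex matrices,
\begin{equation}
\la f(B)\ra=\la f(B')\,\cJ\ra,\qquad B':=L^{-1}BL,\quad\cJ:=\prod_r(\det R_{rr})^{n_{<r}-n_{>r}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega$ be the invariant holomorphic volume form on $\mathrm{GL}_N(\C)$. The form $f(UaU^{-1})\,\omega$ is closed, and $\Psi(U)=L^{-1}U$ is homotopic to the inclusion of $\U(N)$ by letting $\tau\to0$. By Stokes' theorem it remains to compute the Jacobian of $\Psi$.

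Put $\zeta=\dv U\,U^{-1}$, so that $\dv g=[\zeta,g]$. Let $\pi_-$ be the projection on the strictly lower block triangular matrices and $\pi_+=1-\pi_-$. From $L^{-1}\dv g\,R^{-1}=L^{-1}\dv L+\dv R\,R^{-1}$ we get $L^{-1}\dv L=\pi_-(L^{-1}\zeta L-R\zeta R^{-1})$. Therefore
\[
\dv\Psi\,\Psi^{-1}=L^{-1}\zeta L-L^{-1}\dv L=\pi_+(L^{-1}\zeta L)+\pi_-(R\zeta R^{-1}).
\]
The first term depends only on $\pi_+\zeta$ and is unipotent. The second depends only on $\pi_-\zeta$ and is triangular, with diagonal action $\zeta_{rs}\mapsto R_{rr}\zeta_{rs}R_{ss}^{-1}$ for $r>s$. The determinant is thus $\cJ$.
\end{proof}

\begin{proposition}[Removal of large arguments]\label{p.decay}
There is an absolute $\delta_1>0$ such that the following holds for $0\le\tau,\eta\le\delta_1$ and $z=x+iy\in\C^N$ with $\|x\|\le\eta$.
\begin{enumerate}
\item If $y_*$ is a median of $y$, then
\begin{equation}
|I_N(a,z)|\le e^{C(\tau^2+\eta)N\rho}\prod_{j=1}^N(1+\tau|y_j-y_*|)^{-c\rho}.
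\end{equation}
\item Let $\cO$ be a set of $k\le N/2$ indices, and let $z'$ arise from $z$ by setting the entries in $\cO$ to zero. If $\|z'\|\le\delta_1$ and $\sigma=N^{-1}\sum_j|z_j'|$, then
\begin{equation}
|I_N(a,z)|\le|I_N(a,z')|\,e^{C(\tau^2+\eta+\sigma)k\rho}\prod_{j\in\cO}(1+\tau|y_j|)^{-c\rho}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
We prove (2) first. Let $\cI$ be the complement of $\cO$ and $n=N-k$. Let $\tilde y$ be equal to $y$ on $\cO$ and to zero on $\cI$, so that $0$ is a median of $\tilde y$. Reorder the indices so that $\tilde y$ is non-increasing and $\cI$ is an interval. As blocks we take $\cI$ and the single indices of $\cO$. Averaging over the subgroup $\U(n)$ gives $I_N(a,z)=\la f(B)\ra$ with
\[
f(B)=\exp\Big(N\sum_{j\in\cO}z_jB_{jj}\Big)I_n(B_{\cI\cI},w),\qquad w=\frac Nn\,z_\cI.
\]
We apply Lemma~\ref{l.LR} to this function. All errors will be expressed by $\cE:=\Tr PB^2\le k$, where $P$ is the projection on the coordinates in $\cO$.

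\emph{Step 1: the deformation.} Fix a block $r$, and let the subscripts $<$, $\ge$, $>$ refer to the indices before it, from it onwards, and after it. The Schur complement
\[
S=1+i\tau B_{\ge\ge}+\tau^2B_{\ge<}(g_{<<})^{-1}B_{<\ge}
\]
gives $R_{r\ge}=S_{r\ge}$ and $L_{>r}=S_{>r}S_{rr}^{-1}$. Its Hermitian part is at least $1$, so $\|S_{rr}^{-1}\|\le1$. The blocks $S_{r>}$ and $S_{>r}$ have operator norm at most $2\tau$. Their squared Hilbert--Schmidt norms are at most $4\tau^2(B^2)_{jj}$ if $r=\{j\}\subset\cO$, and at most $4\tau^2\cE$ if $r=\cI$. Hence the off-diagonal parts $L_o$ and $R_o$ of $L$ and $R$ have Hilbert--Schmidt norms at most $3\tau\sqrt\cE$. The diagonal blocks of $i\tau(B'-B)=RL-LR$ are those of $[R_o,L_o]$, and the block $\cI$ equals $R_{\cI>}L_{>\cI}+R_{\cI\cI}-g_{\cI\cI}$. Consequently,
\begin{equation}\label{e.def}
\sum_r\|B'_{rr}-B_{rr}\|_{\rm tr}\le C\tau\cE,\qquad\|B'_{\cI\cI}\|\le2.
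\end{equation}

For $j\in\cO$ the formula for $S$ gives $1\le|R_{jj}|\le\exp(C\tau^2(B^2)_{jj})$. The number $\det R_{\cI\cI}$ is a quotient of two principal minors of $g$, each with modulus in $[1,e^{\tau^2\rho/2}]$, and its exponent in $\cJ$ is at most $k$ in modulus. Thus
\begin{equation}\label{e.jac}
|\cJ|\le\exp(\tau^2k\rho+C\tau^2N\cE).
\end{equation}

\emph{Step 2: the damping.} Cut the indices between two blocks into a leading part $1$ and a trailing part $2$. Then
\[
\Tr B'_{11}-\Tr B_{11}=(i\tau)^{-1}\Tr L_{21}R_{12}=i\tau\Tr B_{21}(1+i\tau B_{11})^{-1}B_{12},
\]
so that $\im\Tr B'_{11}\ge\frac\tau2\|B_{12}\|_\HS^2$. Summation by parts, together with $\Tr B'=0$ and~\eqref{e.def}, yields
\begin{equation}\label{e.damp}
\re\sum_{j\in\cO}z_jB'_{jj}\le\sum_{j\in\cO}x_jB_{jj}+C\eta\,\cE-\frac\tau4Q_{\tilde y}.
\end{equation}

\emph{Step 3: the inner block.} For $l\ge2$, inserting the projections $1-P$ one at a time shows that $|\Tr(B_{\cI\cI})^l-\Tr a^l|\le l\|BPB\|_{\rm tr}=l\cE$. By~\eqref{e.def}, the moments of the $n\times n$ matrix $B'_{\cI\cI}$ are therefore
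\[
\beta_1=-n^{-1}\Tr PB+O(\cE/n),\qquad\beta_l=n^{-1}\Tr a^l+O(C^l\cE/n)\quad(l\ge2).
\]
Moreover $\beta_1^2=O(\cE/n)$, because $(\Tr PB)^2\le k\cE$. Let $H(w)$ be the deterministic series obtained from $F_n(\cdot,w)$ by substituting $n^{-1}\Tr a^l$ for the $l$-th moment of the first argument, for all $l\ge1$. As $|\beta_\mu(w)|\le4\sigma\|w\|^{d-1}$, Proposition~\ref{p.exp} gives
\begin{equation}\label{e.inner}
F_n(B'_{\cI\cI},w)=H(w)+N\zeta\Tr PB+O(\sigma N\cE)
\end{equation}
with a deterministic $\zeta=O(\sigma)$. The second term comes from the partitions $\lambda$ with exactly one part equal to $1$.

\emph{Step 4: conclusion.} Put $\varpi=\tau^2+\eta+\sigma$. By~\eqref{e.jac}--\eqref{e.inner} and H\"older's inequality,
\[
|I_N(a,z)|\le|e^{H(w)}|\,e^{\tau^2k\rho}\la e^{-\tau NQ_{\tilde y}}\ra^{1/4}I_N(a^2,C\varpi P)^{1/4}\,I_N\big(a,2P(x+\re\zeta)\big)^{1/2}.
\]
Lemma~\ref{l.cut} and~\eqref{e.subg} turn this into
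\begin{equation}\label{e.almost}
|I_N(a,z)|\le|e^{H(w)}|\,e^{C\varpi k\rho}\prod_{j\in\cO}(1+\tau|y_j|)^{-\rho/252}.
\end{equation}
For small $\delta_1$ the argument is valid up to $\|z'\|\le2\delta_1$. We apply it with $\tau=\eta=0$ at the points $sz'$ with complex $|s|\le2$, and find $\re(F_N(a,sz')-H(sw))\le C\sigma k\rho$. This holomorphic function of $s$ vanishes at $0$. The Borel--Carath\'eodory inequality therefore gives the two-sided bound $|F_N(a,z')-H(w)|\le C\sigma k\rho$. Inserting it in~\eqref{e.almost} proves (2).

For (1) we take every index as a block, with $P=1$, $k=N$ and $\tilde y=y$. There is no inner block, so Step~3 is omitted and $H=\zeta=\sigma=0$. The same application of H\"older's inequality gives the claim.
\end{proof}

\subsection{Tail estimates}

\begin{lemma}\label{l.tail}
For every sufficiently small $t>0$ there are $\eta,c_t>0$ such that, for all $\varepsilon$ below a constant depending only on $t$,
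\begin{equation}
\E\big[|\Phi(Z)|^2;\cA^c,\ \re Z\in\Omega\big]\le e^{-c_tN/\varepsilon^2}\Big(1+\E\big[|\Phi(Z)|^2;\cA\big]\Big).
\end{equation}
\end{lemma}

\begin{proof}
With a small absolute $c'>0$ we choose $\tau_2=c't$, $\sigma=\tau_2^2$, $\tau_1=c'\sigma$ and $\eta=\tau_1^2$. The eigenvalues $z=x+iy$ of $Z$ have the density $C_N|\Delta(z)|^2e^{-N\sum|z_j|^2}$ on the hyperplane $\sum_jz_j=0$, where $C_N\le e^{CN^2}$. Its product with $|\Phi|^2$ is $C_N\cG$, where
\[
\cG(w):=|\Delta(w)M(w)|^2\exp\Big(-2N\sum_j(\re w_j)^2\Big),\qquad w\in\C^N.
\]
As the $A_j$ are traceless, $\cG(z+s1)=\cG(z)e^{-2N^2(\re s)^2}$ for $z$ in the hyperplane and $s\in\C$. The condition $\re Z\in\Omega$ implies $\|x\|\le\eta/\varepsilon$. We will apply Proposition~\ref{p.decay} to each factor $I_N(A_j/\varepsilon,\varepsilon z)$ of $M(z)$. The corresponding values of $\rho$ add up to $T/\varepsilon^2\asymp N/\varepsilon^2$. Let $y_*$ be the $\lceil N/2\rceil$-th smallest entry of $y$.

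\emph{Case 1: $\sum_j\min(\varepsilon|y_j-y_*|,1)\ge\sigma N$.} Here $\Pi:=\prod_j(1+\tau_1\varepsilon|y_j-y_*|)\ge e^{\tau_1\sigma N/2}$. By the choice of $\tau_1$ and $\eta$, the prefactor in Proposition~\ref{p.decay}(1) is absorbed, and $|M(z)|^2\le\Pi^{-cN/\varepsilon^2}$. Moreover,
\[
|\Delta(z)|^2\le\prod_j(1+|z_j-iy_*|)^{2N}\le(2/\tau_1\varepsilon)^{2N^2}\Pi^{2N}.
\]
The integral of $\Pi^{-2}$ over the part $\|x\|\le1/\varepsilon$ of the hyperplane is at most $(C/\tau_1\varepsilon)^{2N}$. For small $\varepsilon$, this case therefore contributes at most $e^{-c_tN^2/\varepsilon^2}$.

\emph{Case 2: the remaining points of $\cA^c$.} Let $\mathcal W\subset\C^N$ consist of the points $w=z+(s-iy_*)1$, where $z$ belongs to this case and $|s|\le1/N$. The integral of $\cG$ over this case is at most $CN\int_{\mathcal W}\cG$. For $w\in\mathcal W$ we have $\varepsilon\|\re w\|\le2\eta\le t/4$ and $\sum_j\min(\varepsilon|\im w_j|,1)\le2\sigma N$. So the set
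\[
\cO=\{j:\varepsilon|\im w_j|>t/4\}
\]
has $k\le8\sigma N/t\le N/2$ elements, and the remaining entries $w_\cI$ have modulus at most $t/2\varepsilon$. It is not empty, since otherwise $z=w-(\tr w)1$ would belong to $\cA$. Each index in $\cO$ has $\log(1+\tau_2\varepsilon|\im w_j|)\ge\tau_2t/8$, which dominates the error $O(\tau_2^2)$ in Proposition~\ref{p.decay}(2). Hence
\[
|M(w)|^2\le|M(w')|^2\prod_{j\in\cO}(1+\tau_2\varepsilon|\im w_j|)^{-cN/\varepsilon^2},\qquad|\Delta(w)|^2\le|\Delta(w_\cI)|^2\prod_{j\in\cO}(|w_j|+1/\varepsilon)^{2N}.
\]
For fixed $\cO$ and $w_\cI$, the integral of $\cG$ over the entries in $\cO$ is thus at most
\begin{equation}\label{e.out}
e^{-c_tNk/\varepsilon^2}\,|\Delta(w_\cI)M(w')|^2\exp\Big(-2N\sum_{j\in\cI}(\re w_j)^2\Big).
\end{equation}

Now we put the $k$ missing eigenvalues back into the unit disc. Let $w^u$ be $w$ with the entries in $\cO$ replaced by a point $u$ of the unit polydisc. By~\eqref{e.exp} and~\eqref{e.basic}, all partial derivatives of $\log M$ are $O(N/\varepsilon)$ on the polydisc of radius $t/2\varepsilon$. So $|M(w')|\le e^{CNk/\varepsilon}|M(w^u)|$. Monomials in $u$ are orthogonal, and one of them has the coefficient $\pm\Delta(w_\cI)$ in $\Delta(w^u)$. So $\int|\Delta(w^u)|^2\dv u\ge(\pi/N)^k|\Delta(w_\cI)|^2$. After decreasing $c_t$, the expression~\eqref{e.out} is therefore at most $e^{-c_tNk/\varepsilon^2}\int\cG(w^u)\,\dv u$.

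It remains to integrate over $w_\cI$ and to sum over the at most $N^k$ sets $\cO$ of each size $k\ge1$. The claim follows because the integral of $\cG$ over the polydisc of radius $t/2\varepsilon$ in $\C^N$ is at most $N\varepsilon^{-2}$ times its integral over $\cA$.
\end{proof}

We also need the mass outside $\Omega$. For a unit vector $e$ and real $|s|\le\delta_0/\varepsilon$, inequality~\eqref{e.subg} gives $\E\exp(Ns\,e^\dagger Ye)\le e^{CNs^2}$, and the same holds for $G$. We take $|s|$ to be a small multiple of $\eta/\varepsilon$ and use a $\frac14$-net of the sphere with at most $9^{2N}$ points. For small $\varepsilon$ this gives
\begin{equation}\label{e.norm}
\Prob(\|Y\|>v)+\Prob(\|G\|>v)\le e^{-c\eta Nv/\varepsilon},\qquad v\ge\eta/\varepsilon.
\end{equation}

\subsection{Bulk estimate}

The leading part of $\log\Phi$ is linear in the traces. We truncate it at the degree $d_0=6+\lfloor\vartheta\log N\rfloor$ and define
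\begin{equation}
\ell(Z):=\sum_{d=3}^{d_0}\frac{N\kappa_d}d\Tr Z^d,\qquad K_*^2:=N^2\sum_{d=3}^{d_0}\frac{\kappa_d^2}d.
\end{equation}
The absolute constants are chosen in the following order. First $\vartheta\in(0,1]$ is so small that $C^{d_0}=O(N^{1/10})$ for the finitely many constants $C$ to which we apply this; none of them depends on $\vartheta$ or $t$. Next $t$ is small, and in particular $(Ct)^{d_0-5}\le N^{-3}$. Then $\eta$ is given by Lemma~\ref{l.tail}, and finally $\varepsilon_0\le t$ is small. By~\eqref{e.basic},
\begin{equation}\label{e.Kstar}
0\le K-K_*\le CN\varepsilon^4(Ct)^{d_0-5}\le CV.
\end{equation}

\begin{lemma}\label{l.bulk}
Let $\varepsilon\le\varepsilon_0$ and $K\le K_0$. Then
\begin{equation}
\E[e^{8|\ell|};\cA]\le C(K_0),\qquad\|(\Phi-e^\ell)1_\cA\|_2\le C(K_0)\big(V+K/\sqrt N\big).
\end{equation}
\end{lemma}

\begin{proof}
The strictly triangular part of the Schur decomposition of $Z$ is independent of the eigenvalues and has norm at most $C$ with probability at least $1/2$. At the price of a factor $2$ we may therefore replace $\cA$ by $\cA'=\{\|Z\|\le2t/\varepsilon\}$.

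\emph{Step 1: the traces.} Fix an absolute $r_0\ge1$ with $\Prob(\|Z\|\le r_0)\ge1/2$. Let $Z_\flat$ be obtained from $Z$ by capping its singular values $s_i$ at $2r_0$. This is the projection on a convex set, hence $1$-Lipschitz in the Hilbert--Schmidt norm. Put
\[
\Gamma=\sum_{k\ge2}(4r_0)^{-k}|\Tr Z_\flat^k|,\qquad\Xi=\sum_{s_i>2r_0}s_i^2,\qquad u=\max(1,\|Z\|),\qquad W=1+\Gamma+\Xi.
\]
The function $\Gamma$ is $C\sqrt N$-Lipschitz. We have $\E[\Gamma;\|Z\|\le r_0]\le C$, by~\eqref{e.mom} for $k\le N$ and by $|\Tr Z^k|\le kr_0^k$ for $k>N$. The number $\sqrt\Xi$ is at most twice the Hilbert--Schmidt distance from $Z$ to $\{\|\cdot\|\le r_0\}$. Gaussian concentration therefore gives
\begin{equation}\label{e.conc}
\E e^{c\Gamma^2}\le C,\qquad\E e^{cN\Xi}\le C.
\end{equation}
Expanding $Z=Z_\flat+(Z-Z_\flat)$ and using H\"older's inequality for Schatten norms, we find $|\Tr Z^k-\Tr Z_\flat^k|\le\sum_{s_i>2r_0}s_i^k$. Thus for $k\ge2$
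\begin{equation}\label{e.trace}
|\Tr Z^k|\le(4r_0)^k\Gamma+u^{k-2}\Xi\le C^ku^{k-2}W.
\end{equation}

\emph{Step 2: the remainder.} On $\cA'$ we write $\Phi=e^{\ell+\cR}$ by means of Proposition~\ref{p.exp}. Partitions with a part $1$ do not contribute. The term $d=2$ cancels the Gaussian factor, since $Y$ and $G$ have the same covariance. Put $b_d=|\kappa_d|+V\varepsilon^{(d-4)_+}\le C^d\varepsilon^{d-2}$. By~\eqref{e.free} and the remark after~\eqref{e.basic}, we have $|\sum_j\beta_\lambda(A_j)|\le C^db_d$ for all $\lambda\vdash d$.

For $\mu=(d)$ we use the second bound in~\eqref{e.coef}. For all other $\mu$ we apply~\eqref{e.trace} to two factors of $\beta_\mu(Z)$ and $|\beta_k(Z)|\le u^k$ to the rest. This gives
\begin{equation}\label{e.R}
|\cR|\le\sum_{d\ge3}C^db_du^{d-2}W+\sum_{d\ge4}C^db_du^{d-4}W^2+N\sum_{d>d_0}C^d(\varepsilon u)^{d-2}W.
\end{equation}
On $\cA'$ we have $\varepsilon u\le2t$ and $\varepsilon^2\Xi\le4t^2N$. Hence $|\cR|\le CtW+C\varepsilon^2W^2\le Ct(1+\Gamma^2+N\Xi)$, and~\eqref{e.conc} gives $\E[e^{8|\cR|};\cA']\le C$ for small $t$.

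A second use of~\eqref{e.R} gives the size of $\cR$. Since $(\varepsilon u)^{d-2}\le\varepsilon^4u^4(2t)^{d-6}$, all terms with $d>d_0$ add up to at most $C\varepsilon^4N^{-2}u^4W^2\le CVu^4W^2$. For $d\le d_0$ we have $\|u^dW^2\|_4\le C^d$. Therefore
\[
\|\cR1_{\cA'}\|_4\le CV+C^{d_0}K/N\le C\big(V+K/\sqrt N\big).
\]

\emph{Step 3: the leading part.} By~\eqref{e.trace}, $|\ell|\le CKN^{1/10}\Gamma+CtN\Xi$ on $\cA'$. Thus $\E[e^{16|\ell|};\cA']\le C\exp(CK^2N^{1/5})$. On the other hand, Markov's inequality and~\eqref{e.mom} with $n=\lfloor v^2/5\rfloor$ give $\Prob(|\ell|>Kv)\le Ce^{-v^2/5}$ for $v\le\sqrt N/d_0$. We split the expectation at $|\ell|=K\sqrt N/d_0$ and apply the Cauchy--Schwarz inequality to the upper part:
\[
\E[e^{8|\ell|};\cA']\le Ce^{CK^2}+C\exp\big(CK^2N^{1/5}-cN/d_0^2\big)\le C(K_0).
\]
The second claim follows from $|\Phi-e^\ell|\le|\cR|e^{|\cR|}e^{|\ell|}$ and H\"older's inequality with exponents $4,8,8$.
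\end{proof}

\subsection{Proof of Theorem~\ref{t.main} statement (1)}

We combine the estimates in a form that will also serve the other two statements. Let $e_n(x)=\sum_{j\le n}x^j/j!$.

\begin{proposition}\label{p.L2}
Let $\varepsilon\le\varepsilon_0$ and $K\le K_0$. Then the law of $Y$ has a density $h$ with respect to $\gamma$, and for every $n\ge0$
\begin{equation}\label{e.L2}
\big\|(h-\wick{e_n(\ell)})1_\Omega\big\|_{L^2(\gamma)}\le C(K_0,n)\Big(V+\frac K{\sqrt N}\Big)+C(K_0)\frac{\|\ell(Z)^{n+1}\|_4}{(n+1)!}.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{l.barg} it suffices to bound the $L^2$-norm of $\Phi-e_n(\ell)$ on the event $\re Z\in\Omega$. On $\cA$ we use Lemma~\ref{l.bulk} and $|e^\ell-e_n(\ell)|\le|\ell|^{n+1}e^{|\ell|}/(n+1)!$. On $\cA^c$ we bound $\Phi$ by Lemmas~\ref{l.tail} and~\ref{l.bulk}, and $e_n(\ell)$ by~\eqref{e.mom} and $\Prob(\cA^c)\le e^{-cN/\varepsilon^2}$. Finally, $e^{-cN/\varepsilon^2}\le C\varepsilon^4/N^2\le CV$.
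\end{proof}

Statement (1) is trivial for $K>1$. For $K\le1$, the case $n=0$ together with~\eqref{e.mom} gives
\begin{equation}\label{e.chi2}
\|(h-1)1_\Omega\|_{L^2(\gamma)}\le C(K+V).
\end{equation}
By~\eqref{e.norm}, both laws give $\Omega^c$ a mass of at most $CV$. Hence $2\TV(Y,G)=\|h-1\|_{L^1(\gamma)}\le C(K+V)$.\qed

\section{Proof of Theorem~\ref{t.main} statements (2) and (3)}\label{s.lower}

\subsection{The test function $\wick\ell$}

The degree of $\ell$ grows with $N$, and $K$ may be carried by its highest terms. We therefore need a uniform version of the usual central limit theorem for traces. Let $\mathrm{He}_j$ be the monic Hermite polynomials for a standard real Gaussian variable $\mathcal N$.

\begin{lemma}\label{l.clt}
Let $\psi(Z)=\sum_{d=3}^{d_0}b_d\Tr Z^d$ with real $N$-dependent coefficients satisfying $\sum_ddb_d^2=1$. For fixed $n$ and $N\to\infty$, the vector $(\wick{\psi^j}(G))_{j\le n}$ is bounded in $L^2$ and converges in law to $(\mathrm{He}_j(\mathcal N))_{j\le n}$.
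\end{lemma}

\begin{proof}
The boundedness follows from~\eqref{e.mom}. The binomial formula and~\eqref{e.mom} give $\|\psi(Z+\xi1)-\psi(Z)\|_p\le C(p)4^{d_0}/N\to0$ for every $p$. By the isometry of Wick ordering on the space of all Hermitian matrices, we may thus replace $G$ by the full GUE.

The expectation of a product of factors $\wick{\psi^{j}}$ is a sum over Wick pairings with no pair inside a single factor. It factorises over the connected components formed by the traces. A component with $q$ traces and genus $g$ has the weight $N^{-e}$ with $e=2g+q-2$, and $q=1$ is excluded. If $e=0$, two traces of the same degree $d$ are joined in one of $d$ planar ways. The total weight of these pairings is $\sum_ddb_d^2=1$.

All other components have $e\ge q/3$. Fix their degrees, with sum $D\le qd_0\le N$. The sum of $D^{-e}$ over these pairings is at most the expectation of the same product of traces for a GUE matrix of size $D$, and this is at most $D^qC^D$. Their total weight, summed also over the degrees, is therefore at most
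\[
d_0^q\,(qd_0/N)^{q/3}(qd_0)^q\,C^{qd_0}.
\]
This tends to zero because $C^{d_0}=O(N^{1/10})$.

So all joint moments converge to the number of pairings of the factors $\psi$ with no pair inside a Wick product, which are the joint moments of the $\mathrm{He}_j(\mathcal N)$. In particular $\wick\psi\to\mathcal N$ in law, and $\|\wick{\psi^j}-\mathrm{He}_j(\wick\psi)\|_2\to0$.
\end{proof}

\subsection{Reduction to bounded $K$}

\begin{lemma}\label{l.noise}
Let $\varepsilon\le\varepsilon_0$, $0<K_1<K$ and $\iota>0$. There is another sum $Y'$ as in Remark~\ref{r.ass}, in the same dimension, whose parameters satisfy $\varepsilon'\le\varepsilon$, $V'\le V$ and $|K'-K_1|\le\iota$, and for which $\TV(Y',G)\le\TV(Y,G)+\iota$.
\end{lemma}

\begin{proof}
Choose $\theta\in(0,1)$ with $N^2\sum_{d\ge3}\theta^{2d}\kappa_d^2/d=K_1^2$. Put $Y'=\theta Y+\sqrt{1-\theta^2}\,Y''$, where $Y''$ is an independent normalised sum of $m''$ rotated copies of a fixed matrix. Since $G$ is stable, $\TV(Y',G)\le\TV(Y,G)+\TV(Y'',G)$. As $m''\to\infty$, the last term tends to zero by statement (1), and $(\varepsilon',V',K')\to(\theta\varepsilon,\theta^4V,K_1)$.
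\end{proof}

\subsection{Finalising the proof}

\begin{proof}[Proof of Theorem~\ref{t.main} statement (2)]
Let $c_1$ be a small and $N_0$ a large absolute constant. By Lemma~\ref{l.noise} with $K_1=c_1/2$, it is enough to treat $K\le c_1$.

Suppose first that $N\ge N_0$ and $V\le c_1K$. Lemma~\ref{l.clt} gives $\E|\wick\ell(G)|\ge K_*/2$. From~\eqref{e.L2} with $n=1$, together with~\eqref{e.mom}, \eqref{e.norm} and~\eqref{e.Kstar}, we obtain
\[
2\TV(Y,G)\ge\frac K2-C\Big(V+\frac K{\sqrt N}+K^2\Big)\ge\frac K4.
\]

In all other cases we have
\begin{equation}\label{e.low}
K+V\le C(V+N|\kappa_3|).
\end{equation}
This is clear if $V>c_1K$. For $N<N_0$ it follows from $\sum_{d\ge4}|\kappa_d|\le C\sum_j\|A_j\|^4\le CN^2V$.

Both terms on the right of~\eqref{e.low} are detected by polynomials of low degree. Put $f_1(X)=(\Tr X^2-T)^2$, $f_2(X)=\Tr X^3$ and $B_j=U_jA_jU_j^\dagger$. We have $\Tr Y^2-T=2\sum_{i<j}\Tr B_iB_j$. The variables $\Tr B_iB_j$ are centred and uncorrelated, with variances $\Tr A_i^2\Tr A_j^2/(N^2-1)$. Also $\E B_j=0$. Hence
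\[
\E f_1(G)-\E f_1(Y)=\frac{2N^2}{N^2-1}V,\qquad\E f_2(Y)-\E f_2(G)=N\kappa_3.
\]
The norms $\|f_i(G)\|_4$ are bounded uniformly in $N$. For $f_1$ this holds because $N\Tr G^2$ is $\chi^2$-distributed. For $f_2=\wick{f_2}$ it follows from~\eqref{e.mom} and hypercontractivity. By~\eqref{e.norm}, the set $\Omega^c$ contributes at most $\varepsilon^4/N^2\le V$ to either difference if $\varepsilon_0$ is small. On $\Omega$, H\"older's inequality and~\eqref{e.chi2} give
\[
\int_\Omega|f_i||h-1|\,\dv\gamma\le\|f_i\|_4\,\|h-1\|_1^{1/2}\,\|(h-1)1_\Omega\|_2^{1/2}\le C\sqrt{(K+V)\,\TV(Y,G)}.
\]
A bound of this form thus holds for $V$, and then for $N|\kappa_3|$. In view of~\eqref{e.low} this means $K+V\le C\,\TV(Y,G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main} statement (3)]
Passing to subsequences, we may assume that $K\to K_\infty\in[0,\infty]$. The case $K_\infty=0$ is covered by statement (1).

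Let $0<K_\infty<K_0<\infty$. Then $K_*\to K_\infty$ by~\eqref{e.Kstar}. For fixed $n$, Lemma~\ref{l.clt} gives
\[
\E\big|\wick{e_n(\ell)}(G)-1\big|\longrightarrow\E\Big|\sum_{j=1}^n\frac{K_\infty^j}{j!}\mathrm{He}_j(\mathcal N)\Big|.
\]
By~\eqref{e.L2}, \eqref{e.norm} and~\eqref{e.mom}, the left hand side differs from $2\TV(Y,G)$ by at most
\[
o(1)+C(K_0)K_0^{n+1}\frac{((2n+2)!)^{1/4}}{(n+1)!}.
\]
Letting $n\to\infty$ and using the generating function of the Hermite polynomials, we conclude that
\[
\TV(Y,G)\longrightarrow\tfrac12\,\E\big|e^{K_\infty\mathcal N-K_\infty^2/2}-1\big|=\erf(K_\infty/\sqrt8).
\]
If $K_\infty=\infty$, this and Lemma~\ref{l.noise} give $\liminf\TV(Y,G)\ge\erf(K_1/\sqrt8)$ for every finite $K_1$. So the distance tends to one.
\end{proof}

\section{Concluding remarks}\label{s.concl}

It remains to derive the thresholds from the main theorem.

\begin{proof}[Proof of Corollary~\ref{c.thr}]
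We have $\kappa_d=m^{1-d/2}\kappa_d(A)$, $\varepsilon=\|A\|/\sqrt m$ and $V=v^2/m$ with $v=1-N^{-2}$.

For a projection, $|\kappa_3(A)|=sv^{3/2}$, $\kappa_4(A)=(s^2-1)v^2$ and $\|A\|\le1+s$. The terms $d=3,4$ give $K\ge c(Ns/\sqrt m+N/m)$. By~\eqref{e.basic}, $K+V\le C(Ns/\sqrt m+N(1+s^2)/m)$, which is of the same order because $s\le\sqrt m$.

For the quantiles, the $d$-th moments of $A$ and $\mu$ differ by at most $C(\mu)^d/N$, and so do their free cumulants. In case (2) this gives $K=Nm^{1-k/2}(|\kappa_k(\mu)|/\sqrt k+o(1))+o(1)$. In case (3) we have $\kappa_3(A)=0$ by symmetry, so $K\le\sum_{d\ge4}C^dm^{1-d/2}\le C/m$. The claims now follow from Theorem~\ref{t.main}.
\end{proof}

The theorem also implies a bound of Lyapunov type, which holds in the setting of Remark~\ref{r.ass} with no condition on $\varepsilon$:
\begin{equation}\label{e.lyap}
\TV(Y,G)\le C\Big(\Big|\sum_j\Tr A_j^3\Big|+\sum_j\Tr A_j^4\Big).
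\end{equation}
It is trivial for $\varepsilon>\varepsilon_0$. Otherwise it follows from $V\le\sum_j\tr A_j^4$ and from $|\kappa_d(A_j)|\le C^d\varepsilon^{d-4}\tr A_j^4$ for $d\ge4$. This bound can be averaged over random spectra. For the traceless Gaussian case of the construction in~\cite{KZ23}, it gives the rate conjectured there with a constant that is linear in the dimension.

\begin{corollary}
Let $N\ge2$, and let $X_1,\ldots,X_m$ be independent centred isotropic Gaussian elements of the traceless real diagonal matrices, independent of the $U_j$, with $\E\Tr X_j^2=T$. Then $Y_m=m^{-1/2}\sum_jU_jX_jU_j^\dagger$ satisfies $\TV(Y_m,G)\le CN/m$.
\end{corollary}

\begin{proof}
Write $X_j/\sqrt m=sA_j$ with $s>0$ and $\sum_j\Tr A_j^2=T$. Then $s$ is independent of the $A_j$, and $ns^2$ is $\chi^2$-distributed with $n=m(N-1)$ degrees of freedom. We have $\E s^3,\E s^4\ge1$, and the variables $\Tr X_j^3$ are independent and centred. So the expectation of the right hand side of~\eqref{e.lyap} is at most $CN/m$, and $\TV(Y_m,sG)\le CN/m$.

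The laws of $sG$ and $G$ differ only in the radial part. The density $p(x)\propto\exp((N^2-1)x/2-e^x/2)$ of $\log(N\Tr G^2)$ satisfies $\int|p'|\le CN$ and $\int|p''|\le CN^2$. The first two moments of $\log s^2$ are $O(1/n)$. Taylor's formula gives $\TV(sG,G)\le CN^2/n\le CN/m$.
\end{proof}

With semicircle quantiles in place of the Gaussian entries, the factor $N$ disappears by Corollary~\ref{c.thr}(3). Multiplying that sum by the square root of an independent positive $\alpha/2$-stable variable generates the isotropic $\alpha$-stable ensemble on $\Herm_0(N)$, for any $\alpha<2$, with an error of at most $C/m$ in every dimension. Our methods do not cover other spectral measures for $\alpha<2$. We also leave open the orthogonal and symplectic cases, since Lemmas~\ref{l.zero} and~\ref{l.tail} use determinantal formulas that are particular to the unitary group.

\begin{thebibliography}{99}

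\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni (2010): \emph{An Introduction to Random Matrices}, Cambridge University Press.

\bibitem{Bar} V. Bargmann (1961): On a Hilbert space of analytic functions and an associated integral transform I, \emph{Comm. Pure Appl. Math.} 14, 187--214.

\bibitem{BBH} M. Brennan, G. Bresler and B. Huang (2024): Threshold for detecting high dimensional geometry in anisotropic random geometric graphs, \emph{Random Structures Algorithms} 64.

\bibitem{BDER} S. Bubeck, J. Ding, R. Eldan and M. Z. R\'acz (2016): Testing for high-dimensional geometry in random graphs, \emph{Random Structures Algorithms} 49, 503--532.

\bibitem{BG} S. Bubeck and S. Ganguly (2018): Entropic CLT and phase transition in high-dimensional Wishart matrices, \emph{Int. Math. Res. Not.} [arXiv:1509.03258].

\bibitem{CL} Z. Che and B. Landon (2019): Local spectral statistics of the addition of random matrices, \emph{Probab. Theory Related Fields} 175.

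\bibitem{CG} G. P. Chistyakov and F. G\"otze (2008): Limit theorems in free probability theory I, \emph{Ann. Probab.} 36, 54--90.

\bibitem{CMSS} B. Collins, J. A. Mingo, P. \'Sniady and R. Speicher (2007): Second order freeness and fluctuations of random matrices III, \emph{Doc. Math.} 12, 1--70.

\bibitem{EM} R. Eldan and D. Mikulincer (2016): Information and dimensionality of anisotropic random geometric graphs, arXiv:1609.02490.

\bibitem{For} P. J. Forrester (2010): \emph{Log-Gases and Random Matrices}, Princeton University Press.

\bibitem{GGN} I. P. Goulden, M. Guay-Paquet and J. Novak (2014): Monotone Hurwitz numbers and the HCIZ integral, \emph{Ann. Math. Blaise Pascal} 21 [arXiv:1107.1015].

\bibitem{GM} A. Guionnet and M. Ma\"ida (2005): A Fourier view on the $R$-transform and related asymptotics of spherical integrals, \emph{J. Funct. Anal.} 222, 435--490.

\bibitem{Jack} I. S. Jack (1971): Functions starlike and convex of order $\alpha$, \emph{J. London Math. Soc.} (2) 3, 469--474.

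\bibitem{JL} T. Jiang and D. Li (2015): Approximation of rectangular beta-Laguerre ensembles and large deviations, \emph{J. Theoret. Probab.} 28, 804--847.

\bibitem{KZ21} M. Kieburg and J. Zhang (2021): Stable distributions and domains of attraction for unitarily invariant Hermitian random matrix ensembles, arXiv:2110.14877.

\bibitem{KZ23} M. Kieburg and J. Zhang (2023): A rate of convergence when generating stable invariant Hermitian random matrix ensembles, arXiv preprint, February 2023.

\bibitem{Mac} I. G. Macdonald (1995): \emph{Symmetric Functions and Hall Polynomials}, 2nd ed., Oxford University Press.

\bibitem{MS} M. Maejima and N. Sakuma (2026): The Berry--Esseen estimate in the free central limit theorem, arXiv:2608.05866.

\bibitem{NS} A. Nica and R. Speicher (2006): \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press.

\bibitem{Nov} J. Novak (2020): On the complex asymptotics of the HCIZ and BGW integrals, arXiv:2006.04304.

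\bibitem{RR} M. Z. R\'acz and J. Richey (2019): A smooth transition from Wishart to GOE, \emph{J. Theoret. Probab.} 32 [arXiv:1611.05838].

\bibitem{Rut} H. Rutishauser (1958): Solution of eigenvalue problems with the LR-transformation, \emph{Nat. Bur. Standards Appl. Math. Ser.} 49, 47--81.

\bibitem{Voi} D. Voiculescu (1991): Limit laws for random matrices and free products, \emph{Invent. Math.} 104, 201--220.

\bibitem{Zuber} J.-B. Zuber (2017): Horn's problem and Harish-Chandra's integrals. Probability density functions, arXiv:1705.01186.

\end{thebibliography}

\end{document}
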